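\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\range}{range}

\title{The Price of Subspace Gradient Estimates in\\
Zeroth-Order Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of the mean of convex random functions on $\R^d$ from
function values, when each sample can be evaluated at up to $k$ points. Classical
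bounds for well-scaled problems give the same cost in evaluations for all
$2\le k\le d+1$. We show that this equivalence fails when the scaling has to be
learned. Suppose the noise is at most $\rho$ times the larger of the optimality gap
and the target accuracy. Up to logarithmic factors, the optimal number of evaluations
is then $\rho^2d^2$ with full finite differences and $\rho^2d^3$ with two-point
estimates. No smoothness or strong convexity is assumed. For every intermediate $k$,
the optimal number of samples is $\rho^2d^3/k^2$ on a class that contains all convex
quadratics and all powers of norms. The lower bound applies to arbitrary adaptive
methods, including those that return to old samples, and holds for quadratics with
condition number $O(d)$.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}F(x)=\E_\zeta[f(x,\zeta)],
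\end{equation}
in which every $f(\cdot,\zeta)$ is convex and only its values can be observed. We work
with common random numbers (CRNs), so a sample $\zeta$ can be evaluated at several
points. A forward-difference gradient takes $d+1$ evaluations per sample. An estimate
in a subspace of dimension $k-1$ takes $k$.

Bollapragada and Wild \cite{BW} combined full finite differences with adaptive
sampling and quasi-Newton updates, and they allowed nonsmooth sample functions. They
closed by asking whether estimates in smaller subspaces could lower the effort, and
they named curvature information as the obstacle. Existing bounds suggest that small
subspaces should at least do no harm \cite{BKW,DJWW}. Those bounds, however, involve
Lipschitz constants or condition numbers in a known norm. A quasi-Newton method is
meant for problems on which a good norm is not known.

We determine the cost of subspace estimates in that situation. Let $\rho$ bound the
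ratio of the noise to the optimality gap, as in Assumption~\ref{as:var} below.
Table~\ref{tab} lists the counts attained by our methods. The scaling of the problem
enters only through logarithms.

\begin{table}[h]
\centering
\caption{Cost of solving \eqref{eq:prob}, up to logarithmic factors. ``Balanced''
means that Assumption~\ref{as:bal} holds with a bounded constant.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}\hline
Points per sample & Problems & Samples & Evaluations & Theorem\\ \hline
$k=d+1$ & all convex & $\rho^2d$ & $\rho^2d^2$ & \ref{thm:full}\\
$2\le k\le d+1$ & balanced convex & $\rho^2d^3/k^2$ & $\rho^2d^3/k$ & \ref{thm:sub}\\
$k=2$ & all convex & $\rho^2d^3$ & $\rho^2d^3$ & \ref{thm:two}\\ \hline
\end{tabular}
\end{table}

Our main result, Theorem~\ref{thm:lower}, shows that every sample count in the table
is optimal up to logarithmic factors. So are the first and last evaluation counts.
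The middle evaluation count is optimal when $\rho$ is a constant, and for all $\rho$
among methods that spend $k$ evaluations on each sample. Full finite differences are
therefore an optimal use of CRNs, and a restriction to $k$ points costs a factor of
about $d/k$. No curvature update, line search, or sampling test can recover this
factor in the worst case.

The reason is that $k$ values of one sample show about $k^2$ correlations between
directional derivatives. These correlations carry the curvature, and each is worth
about $1/d$ units of information, while a matrix has $d^2$ unknowns. The main work is
to prove that an adaptive method cannot avoid paying for most of them.

After a review of related work and our assumptions, Section~\ref{sec:alg} presents
the algorithms and Section~\ref{sec:analysis} analyzes them. Section~\ref{sec:lower}
proves the lower bound and can be read independently of those two sections.
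Section~\ref{sec:final} states what remains open.

\subsection{Literature Review}

Multipoint feedback was studied in \cite{ADX,DJWW,Shamir}. For Lipschitz sample
functions in a known geometry, Duchi et al.\ \cite{DJWW} found that two-point
estimates and full gradients have the same cost per scalar observation.
Bollapragada et al.\ \cite{BKW} obtained the same dependence on $d$ for full and
random-subspace differences under adaptive sampling. Shashaani et al.\ \cite{SCD}
analyzed a random-subspace trust-region method with CRNs.

Without noise, $\tO(d^2)$ evaluations suffice for every convex function
\cite{LSV,Protasov}. We borrow from \cite{LSV} the random shift that makes finite
differences reliable on nonsmooth functions. Marsden et al.\ \cite{MOSZ} observed that
a stochastic cutting-plane method needs accurate gradients only in the direction of
the minimizer. Theorem~\ref{thm:full} rests on the same observation, but obtains that
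accuracy from the variance of function values. Log-concave weights as a robust
substitute for cuts appear in \cite{PPS}. Our two-point method is related to the
online Newton step \cite{HAK}, its bandit version \cite{LG}, and natural evolution
strategies \cite{NES}.

The closest lower bound is that of Rajaraman and Han \cite{RH}. Under independent
additive noise they show that $\Omega(d^{5/2}/\epsilon^2)$ evaluations are needed for
small $\epsilon$. Two of their ideas are essential here: an unknown linear map can hide
the minimizer, and bounded posterior Fisher information implies anticoncentration.
Their noise cancels under CRNs, so their theorem gives no such bound for $k\ge2$. We
must instead hide the map inside convex sample functions that are observed exactly.
The quantity $d^3/k^2$ also appears in covariance estimation from nonadaptive random
projections \cite{AKS}. An optimization method chooses its projections adaptively and
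is not required to estimate a covariance. The hint argument of
Section~\ref{sec:lower} deals with both differences.

\subsection{Notation and Preliminaries}

A method has access to independent samples $\zeta_1,\zeta_2,\ldots$. It requests
values $f(x,\zeta_i)$ one at a time, choosing $x$ and $i$ from everything seen so far,
possibly at random. It is a \emph{$k$-point method} if it evaluates no sample more
than $k$ times. Write $\Delta(x)=F(x)-\min F$. The method \emph{solves} the problem if
its output satisfies $\Delta(\hat x)\le\epsilon$ with probability at least $3/4$. Values
are exact, and we do not count arithmetic. The constants in the following assumptions
are known to the method.

\begin{assum}\label{as:cvx}
Each $f(\cdot,\zeta)$ is convex on $\R^d$. The function $F$ is finite and has a
minimizer $x^*$ with $\|x^*\|\le1$. For some $\Delta_0\ge\epsilon$, we have
$\Delta(x)\le\Delta_0$ whenever $\|x\|\le4$.
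\end{assum}

\begin{assum}\label{as:var}
For some $\rho\ge1$ and all $x$,
\[
\Var\big[f(x,\zeta)-f(x^*,\zeta)\big]\le\rho^2\max\{\epsilon,\Delta(x)\}^2 .
\]
\end{assum}

Assumption~\ref{as:var} is invariant under affine changes of variables. It covers
absolute and relative noise. In particular, if $\nabla F$ is $L$-Lipschitz, then the
condition $\Var f(x,\zeta)\le\omega_1^2+\omega_2^2\|\nabla F(x)\|^2$ of \cite{BW} implies
it with $\rho^2=1+4\omega_1^2/\epsilon^2+4L\omega_2^2/\epsilon$.

Among our upper bounds, only Theorem~\ref{thm:sub} uses the next assumption.

\begin{assum}\label{as:bal}
For some $\alpha\ge1$ and all $x,x'$,
\[
\Delta\big(x\pm(x'-x^*)\big)\le\alpha\max\{\epsilon,\Delta(x),\Delta(x')\}.
\]
\end{assum}

This too is affine invariant. It holds with $\alpha=4$ for convex quadratics and for
the nonsmooth test problem of \cite{BW}, whose gap is a sum of Huber functions. It
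holds with $\alpha=2^pL/\mu$ if $\mu|x-x^*|^p\le\Delta(x)\le L|x-x^*|^p$ for some
$p\ge1$ and some unknown seminorm $|\cdot|$.

We write $\|x\|_B^2=x^TBx$ and $F_S=|S|^{-1}\sum_{\zeta\in S}f(\cdot,\zeta)$. The letters
$c$ and $C$ denote positive absolute constants that may change between occurrences.
Set
\[
\Lambda=C_0\log(2d\rho\alpha\Delta_0/\epsilon),\qquad
\cB=\{x:\|x\|\le2\},\qquad \cG=\{y:\|y-x^*\|\le e^{-\Lambda}\},
\]
with $\alpha=1$ when Assumption~\ref{as:bal} is not in force. The absolute constant
$C_0$ is chosen last. It is so large that each polynomial in
$d,\rho,\alpha,\Delta_0/\epsilon,\Lambda$ that occurs below is at most
$e^{\Lambda/10}$. The notation $\tO$ hides powers of $\Lambda$.

\section{Zeroth-Order Algorithms That Learn the Scaling}\label{sec:alg}

The three methods share an outer loop and a gradient estimate. Two of them also share
a curvature update. We describe these components in turn.

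\subsection{Sample Size and Finite-Difference Parameter Selection}

The outer loop runs in stages. A stage begins with a level $t>\epsilon$ and an
incumbent $\bar x\in\cB$ such that $\Delta(\bar x)\le t$. For an iterate $x\in\cB$, let
$\tau=\max\{t,\Delta(x)\}$. The difference $f(x,\zeta)-f(\bar x,\zeta)$ has standard
deviation at most $2\rho\tau$. Let $D(x)$ be the median of $\lceil C\Lambda\rceil$
averages of this difference, each over $\lceil C\rho^2\rceil$ fresh samples. By the
Chebyshev and Hoeffding inequalities,
\begin{equation}\label{eq:acc}
|D(x)-F(x)+F(\bar x)|\le\tau/16
\end{equation}
with probability at least $1-e^{-\Lambda}$. We compute $D(x)$ at every iterate and set
$\hat\tau=\max\{t,D(x)\}$.

Whenever we need gradient information at $x$, we draw a fresh set $S$ of
$\lceil C\rho^2\rceil$ samples, a shift $s$ uniform on
$[-e^{-\Lambda}/\sqrt d,\,e^{-\Lambda}/\sqrt d\,]^d$, and $g\sim\cN(0,10^{-6}I)$. Define
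\begin{equation}\label{eq:h}
h=\frac{16}{\hat\tau}\nabla F_S(x+s)+g .
\end{equation}
The gradient exists almost surely by convexity. To \emph{measure} $U^Th$ for a matrix
$U\in\R^{d\times q}$, we take forward differences of $F_S$ at $x+s$ along an
orthonormal basis of $\range U$, with parameter $\nu=e^{-3\Lambda}$. We then substitute
them for the directional derivatives in \eqref{eq:h}. A measurement uses at most $q+1$
evaluations per sample.

\subsection{Curvature Update from a Subspace}

The update has parameters $q\le d$, $\eta\le1$, $\beta\le cq^2/(d\Lambda)^2$, and a
horizon $n$. Given a positive-definite matrix $B$, draw a standard Gaussian matrix
$Z\in\R^{d\times q}$ and measure $Y=\eta Z^TB^{-1/2}h$. Put
\[
\psi=\frac{\|Y\|}{\sqrt q},\qquad z=\frac{ZY}{\|Y\|},\qquad
\varphi(\psi)=\min\{\Lambda,\log(1+\psi^2)\},\qquad
A=\frac{\varphi(\psi)}q(zz^T-I).
\]
The gradient estimate and the new matrix are
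\begin{equation}\label{eq:update}
\tilde h=\frac{\min\{1,\psi\}}{\eta\sqrt q}B^{1/2}z,\qquad
B'=B^{1/2}(I+\beta A)B^{1/2},\qquad B_+=B'+\frac1nI .
\end{equation}
Since $\beta A\succeq-\frac12I$, we have $B'\succ0$ and $B_+\succeq I/n$. Every run
starts from $B=I$.

\subsection{Selection of the Iterates}

The first two methods use $J=\lceil16d\Lambda\rceil$ soft cuts. Let $w_0$ be the
indicator function of $\cB$. For $j=0,\ldots,J-1$, the iterate $x_j$ is the centroid of
$w_j$, and
\begin{equation}\label{eq:cut}
w_{j+1}(y)=w_j(y)\exp\Big(-\big(1-\bar h_j^T(x_j-y)\big)_+\Big).
\end{equation}
The two methods differ in the choice of $\bar h_j$.

\paragraph{Full-space method.} Measure all of $h$ at $x_j$ and take $\bar h_j=h$.

\paragraph{Subspace method.} Let $K$ be a large absolute constant, and set
\[
q=k-1,\quad \beta=\frac{cq^2}{(d\Lambda)^2},\quad
b=\Big\lceil C\Big(\frac1\beta+\frac{\alpha^2d\Lambda}q\Big)\Big\rceil,\quad
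n=Jb,\quad \eta=\frac1{\alpha\sqrt{\beta n}} .
\]
Perform $b$ steps at $x_j$, and let $\bar h_j$ be the average of the resulting vectors
$\tilde h$. If $\|x_j-\bar x\|_B\le K$, a step applies \eqref{eq:update}. Otherwise it
leaves $B$ unchanged and returns
\begin{equation}\label{eq:free}
\tilde h=2B(x_j-\bar x)/\|x_j-\bar x\|_B^2 .
\end{equation}

\paragraph{Two-point quasi-Newton method.} Set
\[
q=1,\quad \beta=\frac c{d^2\Lambda^3},\quad \eta=\frac c{d\Lambda^2},\quad
\gamma=C\Lambda\beta,\quad n=\Big\lceil\frac{48}{\gamma\eta}\Big\rceil .
\]
Start at $x=0$ and perform $n$ steps. Each step applies \eqref{eq:update} and moves to
the projection of $x-\gamma\eta B^{-1}\tilde h$ onto the Euclidean unit ball. The
projection is taken in the norm $\|\cdot\|_{B'}$.

\subsection{The Complete Algorithm}

\begin{algorithm}[h]
\caption{Zeroth-Order Method with a Given Inner Method}\label{alg}
\begin{algorithmic}[1]
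\STATE Set $\bar x\gets0$ and $t\gets\Delta_0$
\WHILE{$t>\epsilon$}
\STATE Run the inner method $\lceil\Lambda\rceil$ times independently
\STATE Replace $\bar x$ by the iterate of these runs with the least $D(x)$
\STATE Set $t\gets t/2$
\ENDWHILE
\STATE Return $\bar x$
\end{algorithmic}
\end{algorithm}

A stage of Algorithm~\ref{alg} needs Assumption~\ref{as:var} only with $t$ in place of
$\epsilon$. If the variance is bounded by $\omega^2$, for example, one may take $|S|$
of order $1+\omega^2/t^2$. The sample size then grows as the gap falls.

\section{Analysis of Algorithm~\ref{alg}}\label{sec:analysis}

\subsection{The Gradient Estimates}

Call an iterate $x$ \emph{active} if $\Delta(x)>t/4$ and \eqref{eq:acc} holds. The
first lemma gives an inner product condition at active iterates. It places only a
very weak bound on the remaining components of $h$.

\begin{lem}\label{lem:grad}
Suppose that Assumptions~\ref{as:cvx} and~\ref{as:var} hold. Conditionally on the
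past, the following statements are true.
\begin{enumerate}
\item[(a)] A measurement is within total variation distance $e^{-\Lambda}$ of $U^Th$.
\item[(b)] At an active iterate, $\E\|h\|^2\le e^{\Lambda/10}$. For each $y\in\cG$ there
is a random variable $\xi$ with
\begin{equation}\label{eq:ip}
h^T(x-y)\ge1+\xi,\qquad \E\xi=0,\qquad \E\xi^2\le10^{-4}.
\end{equation}
\item[(c)] If Assumption~\ref{as:bal} also holds, then
$\E(h^T(\bar x-x^*))^2\le C\alpha^2$ at an active iterate.
\end{enumerate}
\end{lem}

\begin{proof}
Write $x'=x+s$. By convexity, $F$ is $\Delta_0$-Lipschitz on the ball of radius $3$.

(a) For a unit vector $e$, the forward-difference error lies between $0$ and
\[
\big(F_S(x'+\nu e)-2F_S(x')+F_S(x'-\nu e)\big)/\nu .
\]
The mean of this bound is $\E[\phi(x')-\phi(x'-\nu e)]$, where
$\phi(y)=(F(y+\nu e)-F(y))/\nu$ and $|\phi|\le\Delta_0$. The laws of $x'$ and
$x'-\nu e$ are within total variation distance $d\nu e^\Lambda/2$. Thus each of the at
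most $d$ differences has mean absolute error at most $d\Delta_0e^{-2\Lambda}$. Two
Gaussian laws with covariance $10^{-6}I$ are within $500$ times the distance between
their means. Since $\hat\tau\ge\epsilon$, the claim follows.

(b) From \eqref{eq:acc} we get $\tau/3\le\hat\tau\le2\tau$. Convexity gives
\[
\nabla F_S(x')^T(x-y)\ge F_S(x+s)-F_S(y+s).
\]
Given $s$, the right-hand side has mean at least
$\Delta(x)-3\Delta_0e^{-\Lambda}\ge\tau/8$ and standard deviation at most
$3\rho\tau/\sqrt{|S|}$. Let $\xi$ be $16/\hat\tau$ times its centered version, plus
$g^T(x-y)$. Since $\|x-y\|\le4$, this proves \eqref{eq:ip}. Next, for every vector $v$,
\begin{equation}\label{eq:dir}
|\nabla F_S(x')^Tv|\le\max_\pm|F_S(x'\pm v)-F_S(x')| .
\end{equation}
Taking coordinate vectors gives $\E\|h\|^2\le Cd\Delta_0^2/\epsilon^2$.

(c) Take $v=\bar x-x^*$ in \eqref{eq:dir}. The three points involved have gap at most
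$2\alpha\tau$, so the right-hand side has second moment at most $C\alpha^2\tau^2$.
\end{proof}

\begin{lem}\label{lem:outer}
Suppose an inner method uses at most $n\le e^{\Lambda/10}$ iterates and at most $n$
measurements. Suppose that, with exact measurements and $\Delta(\bar x)\le t$, the
probability that all its iterates are active is at most $1/2$. Then
Algorithm~\ref{alg} solves the problem with $O(\rho^2n\Lambda^3)$ samples.
\end{lem}

\begin{proof}
There are at most $\Lambda$ stages, which gives the sample count. Use
Lemma~\ref{lem:grad}(a) to couple the measurements with exact ones. Consider a stage in
which \eqref{eq:acc} always holds and some iterate is not active. That iterate has gap
at most $t/4$. The selected iterate $x$ therefore satisfies
\[
\Delta(x)-\max\{t,\Delta(x)\}/16\le t/4+t/16,
\]
and so $\Delta(x)\le t/2$. By induction over the stages, the failure probability is at
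most $2n\Lambda\lceil\Lambda\rceil e^{-\Lambda}+\Lambda2^{-\Lambda}\le1/4$.
\end{proof}

From now on we treat measurements as exact.

\subsection{The Curvature Update}

For an application of \eqref{eq:update}, define
\[
v=\eta B^{-1/2}h,\qquad r=\|v\|,\qquad \pi=\min\{1,r^2\}.
\]
For a step of the form \eqref{eq:free}, set $\pi=0$. A large value of $\pi$ means that
$B$ does not yet account for the gradient. The next lemma shows that this cannot
happen often.

\begin{lem}\label{lem:metric}
Let $\E_Z$ denote expectation given $h$ and the past. Then
\begin{gather}
\E_Z\tilde h=\kappa_1h,\qquad c\min\{1,1/r\}\le\kappa_1\le1,\qquad 1-\kappa_1\le3\pi,
\label{eq:k1}\\
\E_Z\big((\tilde h-\kappa_1h)^Te\big)^2\le\frac{5\pi\|e\|_B^2}{q\eta^2}
\quad\text{for all }e\in\R^d,\label{eq:noise}\\
\E_ZA=\kappa_2vv^T/r^2,\qquad 0\le\kappa_2\le\min\{\Lambda,3r^2\},\label{eq:k2}\\
\E_ZB_+\preceq B+3\beta\eta^2hh^T+I/n .\label{eq:Bmean}
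\end{gather}
Let $T\le n\le e^{\Lambda/10}$ be a stopping time such that the steps $i<T$ are taken at
active iterates. Then
\begin{equation}\label{eq:budget}
\E\tr B_T\le e^\Lambda,\qquad \E\sum_{i<T}\pi_i\le Cd\Lambda/\beta .
\end{equation}
\end{lem}

\begin{proof}
Split $Z$ into its components along $v$ and orthogonal to $v$. This gives
\[
\psi=r\omega,\qquad z=\sqrt q\,\omega\,v/r+z_\perp,
\]
where $q\omega^2\sim\chi^2_q$ and $z_\perp$ is an independent standard Gaussian vector
in $v^\perp$. We have $\E\omega^2=1$ and $\E\omega^4\le3$. By the Paley--Zygmund
inequality, $\omega^2\ge1/2$ with probability at least $1/12$. Now
\[
\tilde h=\omega\min\{\omega,1/r\}\,h+\frac{\min\{1,r\omega\}}{\eta\sqrt q}B^{1/2}z_\perp .
\]
Hence $\kappa_1=\E[\omega\min\{\omega,1/r\}]$ and $1-\kappa_1\le r^2\E\omega^4$, which
yields \eqref{eq:k1}. The Gaussian Poincar\'e inequality gives
\[
\Var(\omega\min\{r\omega,1\})\le\frac4q\E\min\{r\omega,1\}^2\le\frac{4\pi}q .
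\]
Since $|h^Te|\le r\|e\|_B/\eta$, adding the contribution of $z_\perp$ proves
\eqref{eq:noise}.

The same splitting gives $\E_ZA=\kappa_2vv^T/r^2$ with
\[
\kappa_2=\E\big[\varphi(\psi)(\omega^2-1/q)\big]
=(1-1/q)\,\E\varphi(\psi)+q^{-1}\E[\psi\varphi'(\psi)] ,
\]
where the second equality is Gaussian integration by parts. These expressions prove
\eqref{eq:k2}, and \eqref{eq:Bmean} follows. Both $\varphi(\psi)$ and
$\psi\varphi'(\psi)$ are at least $\psi^2/(1+\psi^2)$ when $1+\psi^2<e^\Lambda$. By
Markov's inequality,
\[
\kappa_2\ge c\pi-(1+r^2)e^{-\Lambda}.
\]
Also $\varphi(\psi)^2\le\Lambda^2\pi(1+\omega^2)$, so
$\E_Z\|A\|_F^2\le C\Lambda^2\pi d^2/q^2$. Using $\log(1+a)\ge a-a^2$ for $a\ge-1/2$ and
the bound on $\beta$, we obtain
\[
\E_Z\log\det B_+-\log\det B\ge\beta\kappa_2-\beta^2\E_Z\|A\|_F^2
\ge c\beta\pi-(1+r^2)e^{-\Lambda}.
\]
Since $B\succeq I/n$, Lemma~\ref{lem:grad}(b) gives $\E r^2\le e^{\Lambda/5}$ at active
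iterates. The last term thus contributes at most $1$ over all steps. By
\eqref{eq:Bmean}, $\E\tr B_T\le2d+3e^{\Lambda/5}\le e^\Lambda$. Jensen's inequality gives
$\E\log\det B_T\le d\Lambda$, and summing over $i<T$ proves \eqref{eq:budget}.
\end{proof}

\subsection{Complexity Results}

We use the following form of Gr\"unbaum's inequality \cite{LV}: a closed halfspace
that contains the centroid of a log-concave probability density has mass at least
$1/e$.

\begin{lem}\label{lem:cut}
For any vectors $\bar h_j$ in \eqref{eq:cut}, the average over $y\in\cG$ of
\[
\frac1J\sum_{j<J}\big(1-\bar h_j^T(x_j-y)\big)_+
\]
is at least $1/8$.
\end{lem}

\begin{proof}
Every $w_j$ is log-concave. The factor in \eqref{eq:cut} is at most $1$ everywhere and
at most $1/e$ on a halfspace through $x_j$. Each cut therefore multiplies the total
mass by at most $1-e^{-1}+e^{-2}<e^{-1/4}$. The ratio of the volumes of $\cB$ and $\cG$
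is $(2e^\Lambda)^d\le e^{J/8}$. Hence the average of $w_J$ over $\cG$ is at most
$e^{-J/8}$. Apply Jensen's inequality to $-\log w_J$.
\end{proof}

\begin{thm}[Full Finite Differences]\label{thm:full}
Under Assumptions~\ref{as:cvx} and~\ref{as:var}, Algorithm~\ref{alg} with the
full-space method is a $(d+1)$-point method that solves the problem with
$\tO(\rho^2d)$ samples and $\tO(\rho^2d^2)$ evaluations.
\end{thm}

\begin{proof}
At an active iterate, \eqref{eq:ip} gives $\E(1-h^T(x_j-y))_+\le1/100$ for every
$y\in\cG$. By Lemma~\ref{lem:cut} and Markov's inequality, all $J$ iterates are active
with probability at most $8/100$. Apply Lemma~\ref{lem:outer}.
\end{proof}

\begin{thm}[Subspace Estimates]\label{thm:sub}
Let $2\le k\le d+1$. Under Assumptions~\ref{as:cvx}--\ref{as:bal}, Algorithm~\ref{alg}
with the subspace method is a $k$-point method that solves the problem with
\[
\tO\Big(\rho^2\Big(\frac{d^3}{k^2}+\frac{\alpha^2d^2}k\Big)\Big)\text{ samples and }\quad
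\tO\Big(\rho^2\Big(\frac{d^3}k+\alpha^2d^2\Big)\Big)\text{ evaluations.}
\]
\end{thm}

\begin{proof}
Let $V=\|\bar x-x^*\|_B^2+e^{-2\Lambda}\tr B$. Let $T$ be the first step at which the
iterate is not active or $V>K^2/8$, with $T=n$ if there is none. By \eqref{eq:Bmean},
\eqref{eq:budget}, and Lemma~\ref{lem:grad}(c),
\[
\E V_T\le19+C\beta\eta^2\alpha^2n\le C .
\]
Fix $K$ so that $V_T>K^2/8$ with probability at most $1/4$.

Fix $y\in\cG$. Before $T$ we have $\|\bar x-y\|_B\le\sqrt{2V}\le K/2$. A step of the form
\eqref{eq:free} then satisfies $\tilde h^T(x_j-y)\ge1$. At any other step,
$\|x_j-y\|_B\le2K$, and \eqref{eq:ip} gives
\begin{equation}\label{eq:three}
1-\tilde h^T(x_j-y)\le(1-\kappa_1)(1+\xi)-\xi-(\tilde h-\kappa_1h)^T(x_j-y).
\end{equation}
The last two terms are martingale differences.

Sum the left-hand side of \eqref{eq:three} over all steps $i<T$ taken at $x_j$, divide
by $b$, and call the positive part $L_j(y)$. Put
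$\bar\pi=n^{-1}\E\sum_{i<T}\pi_i$. The Cauchy--Schwarz inequality and
Lemma~\ref{lem:metric} give
\begin{align*}
\frac1J\sum_{j<J}\E L_j(y)
&\le\sqrt{6\bar\pi}+\frac1{100}+\sqrt{\frac{20K^2\bar\pi}{q\eta^2b}}\\
&\le\sqrt{\frac C{\beta b}}+\frac1{100}+\sqrt{\frac{CK^2\alpha^2d\Lambda}{qb}}
\le\frac1{32},
\end{align*}
provided that the constant in $b$ is large enough.

If $T=n$, then $L_j(y)$ is the summand in Lemma~\ref{lem:cut}. Markov's inequality
shows that $T=n$ has probability at most $1/4$. Thus all iterates are active with
probability at most $1/2$. Apply Lemma~\ref{lem:outer} with $n=Jb$.
\end{proof}

The term $d^3/k^2$ dominates whenever $\alpha^2\le d/k$. For two-point estimates we can
remove Assumption~\ref{as:bal} altogether.

\begin{thm}[Two-Point Estimates]\label{thm:two}
Under Assumptions~\ref{as:cvx} and~\ref{as:var}, Algorithm~\ref{alg} with the two-point
quasi-Newton method solves the problem with $\tO(\rho^2d^3)$ samples and evaluations.
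\end{thm}

\begin{proof}
Let $u=B^{1/2}(x-x^*)$ and $V=\|u\|^2$, so that $V_0\le1$. Let $T$ be the first step at
which the iterate is not active or $V>25$, with $T=n$ if there is none. Consider a step
before $T$, and put $\chi=\min\{1,\psi\}$. The projection does not increase the
$B'$-distance to $x^*$, and so
\[
V_+\le(u-\gamma\chi z)^T(I+\beta A)(u-\gamma\chi z)+4/n .
\]
We have $\chi^2\le\pi(1+\omega^2)$, $\varphi(\psi)\le\Lambda\chi^2$, and
$\beta\Lambda d\le1$. Gaussian moment bounds give
\[
\E_Z[\chi^2z^T(I+\beta A)z]\le Cd\pi,\qquad \E_Z|\chi z^TAu|\le C\Lambda d\pi .
\]
With $a=v^Tu=\eta h^T(x-x^*)$, it follows that
\[
\E_ZV_+\le V+4/n-2\gamma\kappa_1a+\beta\kappa_2a^2/r^2+C\gamma^2d\pi .
\]

By \eqref{eq:ip}, $a=a_0+a_1$ with $a_0=\eta(1+\xi)$ and $a_1\ge0$. Since $|a|\le5r$,
\[
a^2\le a_0^2+2aa_1\le a_0^2+10ra_1 .
\]
By \eqref{eq:k1} and \eqref{eq:k2}, $\kappa_2/r\le C\Lambda\kappa_1$. Choose the constant
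in $\gamma$ so that $10\beta\kappa_2/r\le2\gamma\kappa_1$ and $\gamma\ge12\beta$. The terms
containing $a_1$ then have a nonpositive sum. For the other terms,
\[
\E[\kappa_1(1+\xi)]\ge1-\sqrt{6\E\pi}\ge\tfrac12-3\E\pi,\qquad
\beta\,\E[\kappa_2a_0^2/r^2]\le6\beta\eta^2\le\gamma\eta/2 .
\]
Conditionally on the past, therefore,
\[
\E V_+\le V+4/n-\gamma\eta/2+C\gamma(\eta+\gamma d)\,\E\pi .
\]
Sum over $i<T$ and use \eqref{eq:budget}. If the constant $c$ in $\beta$ and $\eta$ is
small enough, then
\[
\E V_T+\frac{\gamma\eta}2\E T\le5+Cd\Lambda^2(\eta+\beta\Lambda d)\le6 .
\]
Each of the events $V_T>25$ and $T=n$ has probability at most $1/4$. Apply
Lemma~\ref{lem:outer} with $n=O(d^3\Lambda^4)$.
\end{proof}

\section{A Lower Bound for Every Subspace Method}\label{sec:lower}

Auxiliary symbols from Sections~\ref{sec:alg} and~\ref{sec:analysis} are reused here
with new meanings.

\subsection{A Regression Problem with a Hidden Map}

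Let $m\ge24$. Let $W\in\R^{m\times m}$ and $\theta\in\R^m$ have independent standard
Gaussian entries. For $u\in\R^m$ and $v\in\R^{m+1}$, define
\[
\delta=\frac3{\sqrt m},\qquad
\Theta=\begin{pmatrix}W\\ \delta\theta^T\end{pmatrix},\qquad
\phi(u,v)=\begin{pmatrix}\Theta u-v\\ u\end{pmatrix}.
\]
The samples are independent vectors $\zeta_i\sim\cN(0,I_{2m+1})$. A \emph{probe}
$(u,v)$ of sample $i$ returns $\zeta_i^T\phi(u,v)$. The contribution of $\theta$ to the
answer is masked unless $v$ nearly cancels $Wu$.

\begin{lem}\label{lem:info}
Suppose an adaptive procedure makes a bounded number of probes, of which $k_i\le m/24$
are on sample $i$. If it returns a unit vector $\hat u$, then
\[
\E(\theta^T\hat u)^2\le2+\frac C{m^2}\,\E\sum_ik_i(k_i+\log m).
\]
\end{lem}

The proof tracks Fisher information. Whenever a probe could be unusually informative,
we first disclose the action of $\Theta$ on one direction. Each disclosure removes a
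large amount of information about the undisclosed part of $\Theta$, so there can be only
a few of them.

\begin{proof}
By conditioning, we may assume that the procedure is deterministic. We may also assume
that the probes of each sample are linearly independent, since the other answers can
be computed. Let $k=\lfloor m/24\rfloor$. Write vectors in $\R^{2m+1}$ as
$b=(b_1,b_2)\in\R^{m+1}\times\R^m$.

\medskip\noindent\emph{Step 1: Hints.}
We add hints to the history $\cH$; the procedure ignores them. The hints disclose
$\Theta$ on a growing subspace of $\R^m$. Let $\Pi$ be the orthogonal projector onto the
complement of that subspace. Initially $\Pi=I$.

Suppose a probe is pending. Let the columns of $U$ and $V$ be all the probes of its
sample so far, including the pending one. Put
\[
\Phi=\begin{pmatrix}\Theta U-V\\ U\end{pmatrix},\quad G=\Phi^T\Phi,\quad
P=\Phi G^{-1}\Phi^T,\quad Q=UG^{-1}U^T,\quad \lambda=\|\Pi Q\Pi\| .
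\]
The map $(u,v)\mapsto\phi(u,v)$ is invertible, so $G\succ0$. Since $Q$ is the lower
right block of the projector $P$, we have $\lambda\le1$ and
\begin{equation}\label{eq:lev}
\|\Pi b_2\|^2\le\lambda\|b\|^2\qquad\text{for all }b\in\range\Phi .
\end{equation}

As long as $\bar\lambda:=\E[\lambda\mid\cH]>72/m$, we give a hint in two parts.
\begin{enumerate}
\item[(i)] Announce a random unit vector $w\in\range(\Pi U)$. Given $\Theta$ and $\cH$,
its density with respect to the uniform measure is proportional to $\ell(w)^k$, where
$\ell(w)=w^TQw>0$.
\item[(ii)] Disclose $\Theta w$, and replace $\Pi$ by $\Pi-ww^T$.
\end{enumerate}
When $\bar\lambda\le72/m$, we answer the probe. At most $m$ hints are given in total.

\medskip\noindent\emph{Step 2: The score.}
Let $\cL(\Theta)$ be the product of the conditional densities of all answers and
announcements so far. Each disclosed direction is determined by the preceding history.
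The posterior density of $\Theta\Pi$ is therefore proportional to its Gaussian prior
density times $\cL$, with $\Theta(I-\Pi)$ held at its known value.

For a fixed history, $\|G\|$ and $\|G^{-1}\|$ are bounded by polynomials in
$\|\Theta\|$. Thus $\cL$ is smooth and positive, and both it and its gradient grow at
most polynomially. This justifies the integrations by parts below.

Define the score $R=(\nabla_\Theta\log\cL)\Pi$. An answer or an announcement adds to $R$
a term $D$ that has mean zero given $\Theta$ and $\cH$. It raises $\E\|R\|_F^2$ by
$\E\|D\|_F^2$. A disclosure lowers $\|R\|_F^2$ by $\|Rw\|^2$. Hence
\begin{equation}\label{eq:account}
\E\|R_{\rm end}\|_F^2+\E\sum_{\rm disclosures}\|Rw\|^2
=\E\sum_{\rm answers}\|D\|_F^2+\E\sum_{\rm announcements}\|D\|_F^2 .
\end{equation}

\medskip\noindent\emph{Step 3: Answers add little.}
For fixed probes, the answers $a=\Phi^T\zeta$ have log density
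$-\frac12a^TG^{-1}a-\frac12\log\det G$, up to a constant. Its gradient in $\Theta$ is the
upper right block of $P\zeta\zeta^TP-P$. The conditional density of the pending answer
is a ratio of two such densities.

Write $P=P^-+ee^T$, where $P^-$ omits the pending probe, and put $p=P^-\zeta$ and
$z=e^T\zeta$. Given $\Theta$ and $\cH$, the vector $p$ is known and $z$ is standard
Gaussian. We obtain
\[
D=\big[z(e_1p_2^T+p_1e_2^T)+(z^2-1)e_1e_2^T\big]\Pi .
\]
By \eqref{eq:lev},
\[
\E[\|D\|_F^2\mid\Theta,\cH]\le\lambda(4\|p\|^2+2).
\]

Suppose this is the $j$th probe of its sample, and let $\sigma_j=4(j+\log m)$. Since
$\bar\lambda\le72/m$ and $\lambda\le1$,
\[
\E[\|D\|_F^2\mid\cH]\le\frac{72(4\sigma_j+2)}m+4\,\E[(\|p\|^2-\sigma_j)_+\mid\cH].
\]
Here $\|p\|^2$ is the sum of the earlier values of $z^2$ for this sample. From the
sample's first use, its successive values of $z$ can be extended to an independent
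standard Gaussian sequence. Moreover,
\[
\E(\chi_j^2-\sigma_j)_+\le4\,\E e^{(\chi_j^2-\sigma_j)/4}=\frac4m\Big(\frac{\sqrt2}e\Big)^j .
\]
These terms add up to at most $C/m$ for each sample that is used. Consequently
\begin{equation}\label{eq:answers}
\E\sum_{\rm answers}\|D\|_F^2\le\mathcal I:=\frac Cm\,\E\sum_ik_i(k_i+\log m).
\end{equation}

\medskip\noindent\emph{Step 4: Hints remove much.}
Consider an announcement, and let $b=P(0,w)$. Then $\|b\|^2=\ell(w)$ and
$\nabla_\Theta\ell(w)=-2b_1b_2^T$. By \eqref{eq:lev},
$\|(\nabla_\Theta\log\ell(w))\Pi\|_F^2\le4\lambda$. The increment $D$ is $k$ times the
centered version of this matrix, so
\begin{equation}\label{eq:announce}
\E[\|D\|_F^2\mid\cH]\le4k^2\bar\lambda\le m^2\bar\lambda/144 .
\end{equation}

The announced vector has a large value of $\ell$. Indeed, let
$l=\dim\range(\Pi U)\le k$, and let $w_0$ be a unit top eigenvector of $\Pi Q\Pi$. Since
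$\ell(w)\ge\lambda(w^Tw_0)^2$, integration against the uniform probability measure gives
\[
\int\ell^k\ge\lambda^k\prod_{i=0}^{k-1}\frac{2i+1}{l+2i}
\ge\frac{\lambda^kk!}{(3k)^k}\ge\Big(\frac\lambda9\Big)^k .
\]
By Jensen's inequality,
\begin{equation}\label{eq:large}
\E[\ell(w)\mid\Theta,\cH]=\frac{\int\ell^{k+1}}{\int\ell^k}
\ge\Big(\int\ell^k\Big)^{1/k}\ge\frac\lambda9 .
\end{equation}

We next show that a large $\ell(w)$ forces a large score, by a Hardy-type inequality.
Let $\E'$ denote expectation given $\cH$ and $w$. Let $V_0$ consist of the first $m$
rows of $V$. Put $y=Ww$, and let $r$ be the component of $y$ orthogonal to
\[
\range\big(W(I-ww^T)U-V_0\big).
\]
This subspace has dimension at most $k$ and does not depend on $y$. If $w^TU\mu=1$,
then $\|U\mu\|\ge1$, and the first $m$ entries of $\Phi\mu$ have norm at least $\|r\|$.
Hence
\[
\ell(w)=\max_{\mu\ne0}\frac{(w^TU\mu)^2}{\|\Phi\mu\|^2}\le\bar\ell:=\frac1{1+\|r\|^2}.
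\]
As a function of $y$, the vector field $X=\bar\ell r$ satisfies
\[
\operatorname{div}X\ge(m-k-2)\bar\ell\ge m\bar\ell/2,\qquad X^Ty\le1,\qquad
\|X\|^2\le\bar\ell .
\]
The gradient of the posterior log density in $y$ is $-y$ plus the first $m$ entries of
$Rw$. Integrating by parts in $y$, we get
\[
\frac m2\E'\bar\ell\le1+\E'\big[\bar\ell^{1/2}\|Rw\|\big]
\le1+\frac m4\E'\bar\ell+\frac1m\E'\|Rw\|^2 .
\]
Average over $w$ and use \eqref{eq:large}. Since $\bar\lambda>72/m$,
\begin{equation}\label{eq:drop}
\E[\|Rw\|^2\mid\cH]\ge\frac{m^2\bar\lambda}{36}-m\ge\frac{m^2\bar\lambda}{72}\ge m .
\end{equation}

By \eqref{eq:announce} and \eqref{eq:drop}, an announcement adds in expectation at most
half of what its disclosure removes. With \eqref{eq:account} and \eqref{eq:answers}, this
yields
\begin{equation}\label{eq:total}
\E\|R_{\rm end}\|_F^2+\E\sum_{\rm disclosures}\|Rw\|^2\le2\mathcal I,\qquad
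\E[\text{number of hints}]\le2\mathcal I/m .
\end{equation}

\medskip\noindent\emph{Step 5: Conclusion.}
If $\Pi\hat u\ne0$ at the end, make one more disclosure with
$w=\Pi\hat u/\|\Pi\hat u\|$. The disclosed directions are orthonormal, and their span
contains $\hat u$.

Just before any disclosure, let $\vartheta=\theta^Tw$. The posterior log density has
derivative $-\vartheta+\delta(Rw)_{m+1}$ in this variable. Integration by parts gives
$\E'\vartheta^2=1+\delta\,\E'[\vartheta(Rw)_{m+1}]$, and therefore
\[
\E'\vartheta^2\le2+\delta^2\E'\|Rw\|^2 .
\]
Sum over the disclosures and apply \eqref{eq:total}:
\[
\E(\theta^T\hat u)^2\le2\Big(1+\frac{2\mathcal I}m\Big)+\frac9m\cdot2\mathcal I
=2+\frac{22\,\mathcal I}m .\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

\begin{thm}[All $k$-Point Methods]\label{thm:lower}
Let $d\ge C$, $\rho\ge3$, $\Delta_0\ge Cd\epsilon$, and $k\ge1$. Suppose a $k$-point
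method uses at most $M$ samples and $N$ evaluations, and solves every problem that
satisfies Assumptions~\ref{as:cvx}--\ref{as:bal} with $\alpha=4$. Then
\[
M\ge\frac{c\rho^2d^3}{k(k+\log d)},\qquad
N\ge c\max\Big\{\rho^2d^2,\ \frac{d^3}{k+\log d}\Big\}.
\]
This remains true if the sample functions are restricted to convex quadratics whose
mean has condition number at most $Cd$.
\end{thm}

\begin{proof}
Rescaling $f$ lets us choose $\epsilon$ freely. We stop the method if it would exceed
its limits, so that they hold on every input.

\medskip\noindent\emph{The bound $N\ge c\rho^2d^2$.}
This part is a standard mean estimation argument; compare \cite{DJWW}. Take
$\epsilon=1/20$, $\sigma^2=\rho^2\epsilon/2$, and
\[
f(x,\zeta)=\tfrac12\|x\|^2-(x^*+\sigma\zeta)^Tx,\qquad
\zeta\sim\cN(0,I),\quad x^*\sim\cN(0,I/(4d)).
\]
The variance in Assumption~\ref{as:var} is $\rho^2\epsilon\Delta(x)$. All the assumptions
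hold when $\|x^*\|\le1$, an event whose probability tends to one as $d$ grows.

Orthonormalize the query points within each sample. Each informative evaluation then
gives $e^Tx^*$, for a known unit vector $e$, with independent $\cN(0,\sigma^2)$ noise.
The posterior is Gaussian with precision matrix $4dI+\sigma^{-2}\sum ee^T$.

If $N\le\sigma^2d^2$, this matrix has trace at most $5d^2$. The posterior covariance then
has trace at least $1/5$ and norm at most $1/(4d)$. Thus $\|\hat x-x^*\|^2$ has
posterior mean $\mu\ge1/5$ and variance at most $\mu/d$. Success requires
$\|\hat x-x^*\|^2\le1/10$, which has probability at most $20/d$ by Chebyshev's inequality.
This is a contradiction, so $N>\rho^2d^2/40$.

Let $m=\lfloor d/2\rfloor$. A $k$-point method makes at most $kM$ evaluations, so the
bound just proved settles the case $k>m/24$.

\medskip\noindent\emph{The case $k\le m/24$.}
Assume $d=2m$; for odd $d$, add the square of the last coordinate to $f$. Take
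$\epsilon=1/4$ and $p=7/\rho^2$. For $x=(u,u')\in\R^m\times\R^m$, let
\[
\phi_x=\phi\big(u,(2\sqrt m\,u',1)\big),\qquad
f(x,(\zeta,\iota))=\frac\iota p\,(\zeta^T\phi_x)^2,
\]
where $\iota$ is an independent Bernoulli variable with mean $p$. Then
\[
F(x)=\|Wu-2\sqrt m\,u'\|^2+(\delta\theta^Tu-1)^2+\|u\|^2 .
\]

For large $m$, the event that $\|W\|\le3\sqrt m$ and $m/3\le\|\theta\|^2\le2m$ has
probability at least $3/4$. We check the assumptions on this event. The eigenvalues of
$\nabla^2F$ lie in $[c,Cm]$. The minimizer and the minimum are given by
\[
u=\frac{\delta\theta}{1+\delta^2\|\theta\|^2},\qquad u'=\frac{Wu}{2\sqrt m},\qquad
F(x^*)=\frac1{1+\delta^2\|\theta\|^2}\le\frac14 .
\]
Here $\|u\|\le1/2$ and $\|u'\|\le3/4$, so Assumption~\ref{as:cvx} holds.
Assumption~\ref{as:bal} holds because $F$ is quadratic. The vector $\phi_x-\phi_{x^*}$ is
orthogonal to $\phi_{x^*}$ and has squared norm $\Delta(x)$. The second moment of
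$f(x,\cdot)-f(x^*,\cdot)$ is therefore
\[
\frac{3\Delta(x)^2+4\Delta(x)F(x^*)}p\le\rho^2\max\{\epsilon,\Delta(x)\}^2,
\]
which gives Assumption~\ref{as:var}.

It follows that $F(\hat x)\le1/2$ with probability at least $9/16$. Let $\hat u$ be the
normalized first block of $\hat x$, or any unit vector if that block is zero.
Minimizing along the line spanned by $\hat u$ shows that
\[
F(\hat x)\ge\frac1{1+\delta^2(\theta^T\hat u)^2}.
\]
Thus $F(\hat x)\le1/2$ implies $(\theta^T\hat u)^2\ge m/9$, and so
$\E(\theta^T\hat u)^2\ge m/16$.

A probing procedure can simulate the method. It draws the variables $\iota$ itself and
makes one probe for each evaluation of a sample with $\iota=1$. Then $k_i\le k$ and
$\E\sum_ik_i\le\min\{N,pMk\}$. Lemma~\ref{lem:info} gives
\[
\frac m{16}\le2+\frac{C(k+\log m)}{m^2}\min\{N,pMk\},
\]
which proves both remaining bounds.
\end{proof}

\section{Final Remarks}\label{sec:final}

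For convex sample functions, the question raised in \cite{BW} has a negative answer in
the worst case. Smaller subspaces cannot reduce the number of evaluations by more than
logarithmic factors, and two-point estimates increase it by a factor of about $d$.
When $\rho$ is a constant, full finite differences retain the $\tO(d^2)$ cost known for
noise-free problems. Any method with that cost must evaluate some samples at nearly
$d$ points, up to logarithmic factors.

The hard problems have noise proportional to the gap, as in the relative-noise
experiments of \cite{BW}. We do not claim a separation for a fixed problem with
additive noise as $\epsilon\to0$. Nor do we claim that the L-BFGS method of \cite{BW}
attains our upper bounds. The constants and logarithmic factors are not optimized, and
two of our methods require centroids of log-concave densities.

One case is left open. For intermediate $k$, the matching upper bound needs
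Assumption~\ref{as:bal} with $\alpha^2=\tO(d/k)$. Without that assumption we do not
know whether $\tO(\rho^2d^3/k^2)$ samples suffice.

\end{document}
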